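# The threshold transition of the perceptron at small stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Boolean perceptron with threshold, spherical or Ising weights, Gaussian inputs and unbiased random outputs, trained to minimize the number of patterns with stability below $\kappa$. West and Saad predicted, within one-step replica symmetry breaking, that the optimal threshold leaves zero at a critical load $\alpha_p$. We prove that this happens for all sufficiently small $\kappa>0$ and locate the transition to leading order, $\alpha_p\sim\lambda_p^2/\kappa^2$. For spherical weights $\lambda_p^2=2$, which corrects both the replica symmetric and the one-step prediction. In the limit $\kappa\to0$ at fixed $\alpha\kappa^2$ the transition is continuous for both constraints, and for spherical weights we obtain its exponent $\frac12$ and its amplitude. The Ising results also hold for unbiased binary inputs.

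## 1. Introduction

Beyond the storage capacity computed by Gardner [1], a perceptron must leave some patterns unstored, and one asks how few these can be [2]. West and Saad [3] added a threshold $\theta$ to this problem. For unbiased outputs the ensemble is symmetric under $\theta\to-\theta$. Their replica calculation nevertheless favours $\theta\ne0$ above a load $\alpha_p(\kappa)$, through a second-order transition. For spherical weights and $\kappa\to0$ they found $\alpha_p\propto\kappa^{-3}$ under replica symmetry (RS), and $\alpha_p/\sqrt{\log\alpha_p}=1/(2\kappa^2)$ under one-step replica symmetry breaking (RSB). For Ising weights their numerical solutions gave $\alpha_p\propto\kappa^{-2}$.

One-step RSB is not exact for the spherical model [4]. The full RSB free energy [5, 6] has recently been established for both constraints [7, 8], and Chen and Mourrat [9] discuss extensions to labelled patterns. The error rate at large load without threshold has been related to Rademacher complexity in [10]. These works do not determine the optimal threshold, and we know of no earlier determination of $\alpha_p$ beyond one-step RSB.

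Here we show, for Gaussian inputs, that there is a constant $\lambda_p$ with the following property. Given $\delta>0$, let $\kappa$ be small enough. In the thermodynamic limit, the optimal threshold is then exactly zero at every load above capacity with $\alpha\kappa^2\le\lambda_p^2-\delta$. It is bounded away from zero whenever $\alpha\kappa^2\ge\lambda_p^2+\delta$. For spherical weights
$$\alpha_p\sim 2/\kappa^2\qquad(\kappa\to0).$$
In the limit $\kappa\to0$ at fixed $\alpha\kappa^2$, the spherical threshold obeys $\theta^2\sim A\log(\alpha/\alpha_p)$ just above the transition, with an explicit constant $A\approx2.05$.

At large load the model reduces to a Gaussian spin glass, much as diluted models do at large degree [11]. This reduction has an error which does not vanish with $\theta$, so it cannot show that the threshold is exactly zero. We therefore also control the curvature in $\theta$. At large load we do so by identifying the limit of the optimal order parameter. At bounded load we use a differential inequality for the Parisi equation.

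Section 2 defines the model and carries out the variational calculation. Section 3 states and proves the three theorems on the transition, and section 4 lists what remains open. An appendix proves the upper bound on the free energy that we need for two classes of patterns.

## 2. Variational calculation for the Boolean perceptron

We recall the free energy in section 2.1 and study the contribution of one pattern in section 2.2. Sections 2.3 and 2.4 treat the limits of zero temperature and large load. Section 2.5 computes the curvature at zero threshold.

### 2.1. The model and its free energy

The weight vector $w$ lies on the unit sphere of $\mathbb R^N$ or in $\{\pm N^{-1/2}\}^N$, with uniform probability measure $dw$. There are $p=\lfloor\alpha N\rfloor$ standard Gaussian inputs $\xi^\mu\in\mathbb R^N$ and uniform outputs $\zeta^\mu=\pm1$, all independent. The error rate at threshold $\theta$ is
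$$\epsilon_N(\theta)=\frac1p\min_w\#\{\mu:\ \zeta^\mu(\xi^\mu\cdot w-\theta)<\kappa\},$$
and $\hat\theta_N$ denotes any minimizer of $\epsilon_N$.

The vectors $g^\mu=\zeta^\mu\xi^\mu$ are standard Gaussian and independent of the outputs. Pattern $\mu$ is stored when $g^\mu\cdot w\ge b^\mu:=\kappa+\zeta^\mu\theta$. The matrix $G$ with rows $g^\mu$ satisfies $\mathbb E\|G\|^2\le C(1+\alpha)N$. The limit $N\to\infty$ is always taken first. In the proofs $\kappa$ may have either sign.

Let $Z$ be a standard normal variable, with density $\phi$, distribution function $\Phi$ and tail $H=1-\Phi$. Let $\Theta=1_{[0,\infty)}$. A fixed $w$ has mean error rate
$$\rho(\theta)=1-\tfrac12[H(\kappa+\theta)+H(\kappa-\theta)]=\tfrac12+\tfrac12\int_{-\kappa}^{\kappa}\phi(\theta+z)\,dz .$$
Since $|\phi''|\le\phi(0)$, we have uniformly in $\theta$
$$\rho(\theta)=\tfrac12+\kappa\phi(\theta)+O(|\kappa|^3),\qquad |\rho(\theta)-\rho(0)|\le|\kappa|\phi(0)\min(\theta^2/2,1).\tag{1}$$

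For a non-decreasing step function $\gamma:[0,1)\to[0,\infty)$ and a bounded function $f$, let $u$ solve
$$u_t+\tfrac12u_{xx}+\tfrac12\gamma(t)u_x^2=0,\qquad u(1,\cdot)=f,\tag{2}$$
and put $V_f(\gamma)=u(0,0)$. On an interval where $\gamma$ is a positive constant, $e^{\gamma u}$ solves the backward heat equation. Note that $V_{\beta f}(\gamma)=\beta V_f(\beta\gamma)$.

Let $\mathcal M$ be the set of non-decreasing step functions $m:[0,1)\to[0,1]$ equal to $1$ near $t=1$. The entropy is
$$S(m)=\frac12\int_0^1\Big(\frac1{\int_t^1m}-\frac1{1-t}\Big)dt\quad\text{(spherical)},\qquad S(m)=\sup_h\Big\{\ell(h)+\frac12\int_0^1hq\Big\}\quad\text{(Ising)}.$$
Here $q$ is the quantile function of $m$, $h$ ranges over non-negative non-decreasing step functions, and $\ell$ is the one-spin free energy defined in the appendix. In both cases $S\ge0$, $S(1)=0$, and $S$ is non-increasing in $m$.

**Theorem A** [7, 8]. *For every $\alpha>0$ and bounded Lipschitz $f$,*
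$$\lim_N\frac1N\mathbb E\log\int e^{\sum_\mu f(g^\mu\cdot w)}dw=\inf_{m\in\mathcal M}\{\alpha V_f(m)+S(m)\}.$$

In [7, 8] the infimum runs over all non-decreasing $m$ with values in $[0,1]$. Rounding $m$ upwards reduces it to $\mathcal M$, because $V_f$ is continuous in $L^1$.

A threshold splits the patterns into two classes. For this case we need only the following upper bound, proved in the appendix.

**Proposition B.** *For bounded Lipschitz $f_+,f_-$ and every $m\in\mathcal M$,*
$$\limsup_N\frac1N\mathbb E\log\int e^{\sum_\mu f_{\zeta^\mu}(g^\mu\cdot w)}dw\le\frac\alpha2\,[V_{f_+}(m)+V_{f_-}(m)]+S(m).$$

### 2.2. The contribution of one pattern

Let $u^0$ solve (2) with $\gamma=0$. Duhamel's formula reads
$$u(t,x)=u^0(t,x)+\frac12\int_t^1\gamma(s)\,\mathbb E\,u_x(s,x+\sqrt{s-t}\,Z)^2\,ds.\tag{3}$$
For $f=\Theta$ we have $u^0(t,x)=\Phi(x/\sqrt{1-t})$, and $u$ increases in $x$ from $0$ to $1$. In this case we write
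$$U_\gamma(b)=u(0,-b),\qquad \chi(t)=\int_t^1\gamma .$$

**Lemma 1.** *Let $f=\Theta$ and $\gamma\not\equiv0$.*

(a) *$0\le u_x(t,x)\le(1-t)^{-1/2}$.*

(b) *For every $d\ge0$,*
$$u^0(t,x+d)-\frac{d^2}{2\chi(t)}\le u(t,x)\le1-\mathbb E\min\Big\{1,\frac{(x+\sqrt{1-t}Z)_-^2}{2\chi(t)}\Big\}\le u^0\big(t,x+\sqrt{2\chi(t)}\big).$$

(c) *$\exp[\chi(0)U_\gamma(b)]$ is a concave function of $H(b)$.*

(d) *There are absolute constants $c,C>0$ such that, if $T<1$ and $\gamma(T)\le c$, then $|\partial_x^ju(t,x)|\le C(T-t)^{-j/2}$ for $t<T$ and $j\le4$.*

Part (c) is a quantitative relative of Ylvisaker's observation [12] that the maximum of finitely many standard Gaussian variables has a density equal to $\phi$ times a monotone function.

*Proof.* Let $\mathcal L=\partial_t+\frac12\partial_x^2+\gamma u_x\partial_x$. From (2),
$$\mathcal Lu=\tfrac12\gamma u_x^2,\qquad\mathcal Lu_x=0,\qquad\mathcal Lu_{xx}=-\gamma u_{xx}^2.$$
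For $T<1$ all spatial derivatives of $u$ are bounded on $[0,T]\times\mathbb R$, so the maximum principle applies there.

(a) We have $\mathcal L[(T-t)u_x^2+u^2]=(T-t)u_{xx}^2+\gamma uu_x^2\ge0$. The bracket is at most $1$ at time $T$, hence at all earlier times. Let $T\uparrow1$.

(b) For smooth $f$ the usual control representation [8] is
$$u(t,x)=\sup_v\mathbb E\Big[f\Big(x+W_1-W_t+\int_t^1\gamma v\Big)-\frac12\int_t^1\gamma v^2\Big],$$
where $W$ is a Brownian motion and $v$ is adapted. By Cauchy–Schwarz, a displacement $d$ costs at least $d^2/2\chi(t)$, with equality for constant $v$. Approximating $\Theta$ by smooth functions gives the first two inequalities. The third holds because the minimum equals $1$ when $x+\sqrt{1-t}Z\le-\sqrt{2\chi(t)}$.

(c) Put $Q=(1-t)u_{xx}+xu_x+\chi(t)u_x^2$. The identities above give
$$\mathcal LQ=[\chi(t)-(1-t)\gamma(t)]\,u_{xx}^2\ge0,$$
since $\gamma$ is non-decreasing. On the last interval of constancy, $e^{\gamma u}=1+(e^\gamma-1)\Phi(x/\sqrt{1-t})$, so $Q=0$ there. Hence $Q(0,\cdot)\le0$. The function $\omega(x)=e^{\chi(0)u(0,x)}$ therefore satisfies $\omega''+x\omega'\le0$. This says that $\omega'/\phi$ is non-increasing, so $\omega$ is concave in $\Phi(x)$.

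(d) Let $n_j=\sup_{t<T}(T-t)^{j/2}\|\partial_x^ju(t,\cdot)\|_\infty<\infty$, so that $n_1\le1$. Apply Duhamel's formula between $t$ and $(t+T)/2$. Put $j$ derivatives on the heat kernel in the linear term, and one in the source term. This gives
$$n_j\le C\Big(1+\gamma(T)\sum_{i=1}^jn_in_{j+1-i}\Big).$$
For small $\gamma(T)$ the terms containing $n_j$ can be absorbed on the left. Induction on $j$ finishes the proof. ∎

### 2.3. Zero temperature

**Lemma 2.** *There is a function $r_\alpha(\beta)$, tending to zero as $\beta\to\infty$, such that for all $\kappa,\theta$ and $m\in\mathcal M$*
$$\limsup_N\,[1-\mathbb E\epsilon_N(\theta)]\le\tfrac12[U_{\beta m}(\kappa+\theta)+U_{\beta m}(\kappa-\theta)]+\frac{S(m)}{\alpha\beta}+r_\alpha(\beta).\tag{4}$$
*The limit $\epsilon_0=\epsilon_0(\alpha,\kappa)=\lim_N\mathbb E\epsilon_N(0)$ exists, is Lipschitz in $\kappa$, and satisfies*
$$1-\epsilon_0=\lim_{\beta\to\infty}\inf_{m\in\mathcal M}\Big\{U_{\beta m}(\kappa)+\frac{S(m)}{\alpha\beta}\Big\}\ \ge\ H\Big(\kappa-\sqrt{\tfrac2{\pi\alpha}}\Big).\tag{5}$$

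*Proof.* Take a Lipschitz $f$ with $\Theta(\cdot+\eta)\le f\le\Theta(\cdot+2\eta)$. Under either constraint, the ball of radius $r\le1$ about an optimal $w$ has measure at least $(r/3)^N$. At any point of this ball, at most $\|G\|^2r^2/\eta^2$ of the fields $g^\mu\cdot w$ have moved by more than $\eta$. Hence
$$p[1-\epsilon_N(\theta)]\le\frac1\beta\log\int e^{\beta\sum_\mu f(g^\mu\cdot w-b^\mu)}dw+\frac N\beta\log\frac3r+\frac{\|G\|^2r^2}{\eta^2}.$$
By Lemma 1(a), $V_{f(\cdot-b)}(\gamma)\le U_\gamma(b)+2\eta$. Proposition B, with $r=1/\beta$ and $\eta=\beta^{-1/2}$, now gives (4).

Next take $\Theta(\cdot-\eta)\le f\le\Theta$ in Theorem A and let $\eta\to0$. This shows that $\liminf_N[1-\mathbb E\epsilon_N(0)]$ is at least the infimum in (5), for every $\beta$. Together with (4), it proves the equality in (5). The Lipschitz property follows from Lemma 1(a).

For the inequality in (5), let $\bar g=p^{-1}\sum_\mu g^\mu$ and $w_i=N^{-1/2}\,\mathrm{sgn}\,\bar g_i$. This $w$ is independent of the vectors $g^\mu-\bar g$, and $\bar g\cdot w\to\sqrt{2/(\pi\alpha)}$. ∎

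We say that the load is *above capacity* when $\epsilon_0>0$.

*Reduction to expectations.* One pattern changes $\epsilon_N(\theta)$ by at most $1/p$, so $\epsilon_N(\theta)$ concentrates about its mean. If $|\theta-\theta'|\le\eta$, then $\epsilon_N(\theta)$ lies between the values of $\epsilon_N(\theta')$ at stabilities $\kappa\pm\eta$. For all $|\theta|\ge M>|\kappa|$, it lies within $\|G\|^2/[p(M-|\kappa|)^2]+o(1)$ of $\frac12$. A finite grid of thresholds therefore suffices.

Consequently, suppose that an asymptotic bound on $\mathbb E\epsilon_N(\theta)$ holds for each $\theta$ and all nearby $\kappa$, and is continuous in $(\theta,\kappa)$ up to $\theta=\pm\infty$. Then it holds for $\epsilon_N(\theta)$ uniformly in $\theta$, up to an error tending to zero in probability.

*Binary inputs.* For Ising weights such bounds also hold when the inputs are uniform signs. Indeed, smooth $\Theta$ and pass to finite $\beta$ as above, then replace the $pN$ entries of $G$ one at a time. Each replacement changes the mean log partition function by $O(N^{-3/2})$. Thus $\mathbb E\epsilon_N(\theta)$ lies, up to $o(1)$, between its Gaussian values at stabilities $\kappa\pm\eta$, for every $\eta>0$.

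### 2.4. Large load

For integrable $k\ge0$ on $[0,1)$ define
$$\mathcal E_B(k)=\inf_{m\in\mathcal M}\Big\{\frac B2\int_0^1mk+\frac{S(m)}B\Big\},\qquad\mathcal E(k)=\liminf_{B\to\infty}\mathcal E_B(k).\tag{6}$$
Both functionals are concave and non-decreasing in $k$. Moreover $\mathcal E_B$ is Lipschitz in $L^1$, and $\mathcal E(ck)=\sqrt c\,\mathcal E(k)$ for $c>0$.

If $f\in L^2(\phi)$ has coefficients $c_j$ in the orthonormal Hermite basis, put
$$k_f(t)=\sum_{j\ge1}jc_j^2t^{j-1}=\mathbb E\,u^0_x(t,\sqrt tZ)^2 .$$
The map $f\mapsto k_f$ is continuous from $L^2(\phi)$ to $L^1$. For $f=\Theta(\cdot-\theta)$ a Gaussian integral gives $k_f=k_y/2\pi$, where
$$y=e^{-\theta^2/2},\qquad k_y(t)=\frac{y^{2/(1+t)}}{\sqrt{1-t^2}}.$$
We set $E(y)=\mathcal E(k_y)$.

**Lemma 3.** (a) *The map $f\mapsto\mathcal E(k_f)$ is convex on $L^2(\phi)$. Its value at $f$ is the supremum of $\mathcal E$ over the Taylor polynomials of $k_f$.*

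(b) *$E$ is finite, and as $\alpha\to\infty$ and $\kappa\to0$ in any manner,*
$$\sup_\theta\limsup_N\Big|\sqrt{2\pi\alpha}\,[\rho(\theta)-\mathbb E\epsilon_N(\theta)]-E(y)\Big|\to0 .$$

*Proof.* Put $\beta=B/\sqrt\alpha$. For bounded activations $f_\mu$ let
$$F(B)=\frac1{BN}\mathbb E\log\int\exp\Big(\beta\sum_\mu[f_\mu(g^\mu\cdot w)-\mathbb E_Zf_\mu(Z)]\Big)dw .$$
This is convex in the activations and non-decreasing in $B$.

Suppose first that all $f_\mu$ equal one bounded Lipschitz $f$. Then $|u_x|\le\|f'\|_\infty$, and differentiating (3) gives $u_x-u_x^0=O(\|\gamma\|_\infty)$. Hence, uniformly in $m$,
$$V_f(\beta m)=\mathbb Ef(Z)+\frac\beta2\int mk_f+O(\beta^2).$$
Theorem A now gives $\lim_\alpha\lim_NF(B)=\mathcal E_B(k_f)$. Thus $\mathcal E_B(k_f)$ is convex in $f$ and non-decreasing in $B$, and by continuity this holds on all of $L^2(\phi)$. Therefore $\mathcal E(k_f)=\sup_B\mathcal E_B(k_f)$, which implies (a).

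Adding one pattern with bounded activation $f$ changes the mean log partition function by
$$\tfrac12\beta^2\sum_{j\ge1}c_j^2\,\mathbb E\langle1-(w\cdot w')^j\rangle+O(\beta^3),$$
where $w,w'$ are independent Gibbs samples. Replace the activations one at a time by others with coefficients $\tilde c_j$. Then $F(B)$ changes by at most $B\max_\mu\sum_{j\ge1}|c_j^2-\tilde c_j^2|+O(B^2/\sqrt\alpha)$.

The two functions $\Theta(\cdot\mp\theta)$ have the same $c_j^2$ for $j\ge1$. They are within $O(|\kappa|^{1/2})$ of $\Theta(\cdot-\kappa\mp\theta)$ in $L^2(\phi)$, and as $\theta$ varies they form a precompact set. For $f_\mu=\Theta(\cdot-b^\mu)$ it follows that $F(B)\to\mathcal E_B(k_y/2\pi)$, uniformly in $\theta$.

It remains to compare $F(B)$ with $F(\infty)=\sqrt\alpha\,[\rho(\theta)-\mathbb E\epsilon_N(\theta)]+o(1)$. For Ising weights, $F(\infty)-F(B)\le(\log2)/B$.

For spherical weights we use the following maximal inequality [13, proposition 2.1]. For a class of sets of VC dimension at most $D$ and probabilities at most $r\le1$, the expected maximal deviation of the counts in $p$ independent samples is at most
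$$C\big[\sqrt{pDr\log(e/r)}+D\log(e/r)\big].$$
The sets $\{(g,b):g\cdot w\ge b>g\cdot w'\}$ with $|w-w'|\le r$ have VC dimension $O(N)$. Their probabilities are at most $\arccos(w\cdot w')/2\pi\le r$, and are symmetric in $w,w'$. Integrating over the ball of radius $r=1/B$ about an optimal $w$ gives, for $B\ge2$,
$$0\le F(\infty)-F(B)\le C\sqrt{(\log B)/B}+C(\log B)/\sqrt\alpha .$$
Letting $\alpha\to\infty$, $\kappa\to0$ and then $B\to\infty$ proves (b). ∎

**Lemma 4.** (a) *$E$ is continuous and strictly concave on $[0,1]$, with $E(0)=0$ and $E(y)/y\to\infty$ as $y\to0$. Its left derivative*
$$\lambda_p:=E'(1)$$
*satisfies $1/\sqrt{2\pi}\le\frac12E(1)\le\lambda_p\le\frac2\pi E(1)$.*

(b) *There is a finite measure $\nu$ on $[0,1]$ such that, for every $h\in C[0,1]$,*
$$\frac d{ds}\mathcal E((1+sh)k_1)\Big|_{s=0}=\int h\,d\nu.$$
*In particular, $\lambda_p=\int\frac2{1+t}\,d\nu(t)$.*

*Proof.* (a) By (5) and Lemma 3, $E(1)\ge\sqrt{2/\pi}$. Both $m$ and $k_y/k_1$ are non-decreasing in $t$, and $\int k_1=\pi/2$. Chebyshev's integral inequality therefore gives $\int mk_y\ge\frac2\pi\int k_y\int mk_1$. Since also $k_y\le yk_1$,
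$$E(1)^2\,\frac2\pi\int_0^1k_y\ \le\ E(y)^2\ \le\ E(1)^2\,y.\tag{7}$$
This gives continuity at both ends and $E(y)/y\to\infty$. Once concavity is known it also gives the bounds on $\lambda_p$, because $\partial_y\int k_y=2$ at $y=1$.

The functional $\mathcal E^2$ is quasi-concave and homogeneous of degree one, hence concave where it is positive and finite. The function $k_y/y=y^{(1-t)/(1+t)}k_1$ is concave in $y$. Thus $\Gamma(y)=E(y)^2/y$ is concave.

By Cauchy–Schwarz, the geometric mean $E=\sqrt{y\Gamma}$ is concave. It is strictly concave unless $\Gamma(y)/y$ takes the same value at two points. In that case the non-negative concave function $\Gamma$ would be proportional to $y$ near $0$, contradicting $E(y)/y\to\infty$.

(b) The argument follows the usual proof of differentiability of the Parisi formula [14]. By monotonicity and homogeneity, the concave map $h\mapsto\mathcal E((1+h)k_1)$ is Lipschitz near $0$ in $C[0,1]$. The directions in which its two one-sided derivatives agree form a closed subspace. On this subspace the derivative is linear and positive.

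The subspace contains $1$, by homogeneity. It also contains $t^{2j}\sqrt{1-t^2}$ for each $j\ge0$. Indeed, the coefficient of $t^{2j}$ in $k_1$ is $(2j+1)c_{2j+1}^2>0$, where $c_{2j+1}$ is a Hermite coefficient of $\sqrt{2\pi}\,\Theta$. The functional $\mathcal E$ is concave in $c_{2j+1}^2$ and, by Lemma 3(a), convex in $c_{2j+1}$. Its one-sided derivatives must therefore agree.

By Weierstrass' theorem these directions span a dense subspace of $C[0,1]$. Riesz' theorem then provides $\nu$. Finally, $k_y/k_1=1+2(y-1)/(1+t)+O((y-1)^2)$ uniformly in $t$. ∎

### 2.5. Curvature at zero threshold

We now show that a nearly optimal order parameter reproduces the curvature of the limiting error rate, and not only its value.

**Proposition 5.** *Let $\alpha_n\to\infty$, $\kappa_n\to0$, $\beta_n\ge1$ and $m_n\in\mathcal M$. Put $\gamma_n=\beta_nm_n$, $B_n=\beta_n\sqrt{\alpha_n/2\pi}$ and*
$$a_n(b)=\sqrt{2\pi\alpha_n}\,[U_{\gamma_n}(b)-H(b)].$$
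*If $a_n(\kappa_n)+S(m_n)/B_n\to E(1)$, then $a_n''(b_n)\to-\lambda_p$ for every sequence $b_n\to0$.*

*Proof.* It suffices to prove the conclusion along a further subsequence of any subsequence. Let $u$ solve (2) for $\gamma_n$ and $\Theta$, and put $\hat\gamma_n=B_nm_n$. By (3),
$$a_n(b)=\pi\int_0^1\hat\gamma_n(t)\,\mathbb E\,u_x(t,\sqrt tZ-b)^2\,dt .$$
For $T\in[\frac12,1)$ write $a_n=a_n^{<T}+a_n^{>T}$, according to the range of $t$.

*Step 1: compactness.* Let $r=\sqrt{1-T}$ and $\varpi=\min(1,\chi(T)/r^2)$. Lemma 1(b) with $d=\phi(1)r\varpi$ gives
$$(u-u^0)(T,x)\ge\tfrac12\phi(1)^2\varpi\qquad(-r\le x\le0).$$
By (3), $(u-u^0)(0,-\kappa_n)\ge\mathbb E(u-u^0)(T,\sqrt TZ-\kappa_n)\ge cr\varpi$. The left side is $O(\alpha_n^{-1/2})$ by hypothesis. Hence
$$\limsup_n\int_T^1\hat\gamma_n\le C\sqrt{1-T},\tag{8}$$
with $C$ independent of $T$. The monotone functions $\hat\gamma_n$ are thus locally bounded on $[0,1)$ and have uniformly small tails. Along a subsequence, $\hat\gamma_n\to\hat\gamma$ in $L^1[0,1)$ and $S(m_n)/B_n\to\sigma$. Also $\chi(0)\to0$, and $\gamma_n\to0$ locally uniformly on $[0,1)$.

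*Step 2: times before $T$.* By Lemma 1(b), $u-u^0\to0$ uniformly on $[0,T]\times\mathbb R$. Lemma 1(d), applied at a later time, bounds the fourth derivatives there. By interpolation, the first three derivatives of $u-u^0$ also tend to zero uniformly. Therefore
$$a_n^{<T}(b)\to\frac12\int_0^T\hat\gamma(t)\,e^{-b^2/(1+t)}k_1(t)\,dt,\tag{9}$$
uniformly in $b$, together with two derivatives.

*Step 3: identification of $\hat\gamma$.* For a polynomial $k\ge0$, using $m_n$ in (6) gives
$$\mathcal E(k)\le\frac12\int_0^1\hat\gamma k+\sigma .\tag{10}$$
By Lemma 3(a), this extends to every $k_f$ with $f\in L^2(\phi)$. On the other hand, the hypothesis and (9) give
$$E(1)=\frac12\int_0^T\hat\gamma k_1+\sigma+\lim_na_n^{>T}(\kappa_n),$$
and the last term is non-negative. Letting $T\uparrow1$, we find that (10) is an equality at $k_1$, and that
$$\lim_{T\uparrow1}\lim_na_n^{>T}(\kappa_n)=0.\tag{11}$$

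Apply (10) to $(1+s)k_1$ and to $k_1+st^{2j}$, for small $s$ of both signs. The measures $\frac12\hat\gamma k_1\,dt$ and $\nu$ then agree on the dense subspace used in Lemma 4(b), so they are equal. By (9),
$$\lim_{T\uparrow1}\lim_n\,(a_n^{<T})''(b_n)=-\int\frac2{1+t}\,d\nu=-\lambda_p .$$

*Step 4: times after $T$.* For $t\ge\frac12$ the heat kernel has a bounded second derivative, so
$$\|(a_n^{>T})''\|_\infty\le C\int_T^1\hat\gamma_n(t)\int_{\mathbb R}u_x(t,x)^2\,dx\,dt .$$
On $|x|\le2$ the kernel centred at $-\kappa_n$ is bounded below. This region therefore contributes at most $Ca_n^{>T}(\kappa_n)$. Once $\chi(0)\le\frac12$, Lemma 1(a,b) gives
$$\int_{|x|>2}u_x^2\,dx\le\frac{u(t,-2)+1-u(t,2)}{\sqrt{1-t}}\le\frac{2H(1/\sqrt{1-t})}{\sqrt{1-t}}\le C .$$
By (8) and (11), both contributions vanish as $n\to\infty$ and then $T\uparrow1$. ∎

## 3. Discussion

We first describe the error rate and the threshold in the scaling limit. We then establish the two phases at fixed small stability, and finally evaluate the critical constant. Throughout,
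$$\lambda=\kappa\sqrt\alpha,\qquad y=e^{-\theta^2/2}.$$
The theorems concern Gaussian inputs under either constraint. By section 2.3, their Ising statements also hold for unbiased binary inputs.

### 3.1. Error rate and threshold in the scaling limit

**Theorem 1.** *For each $\eta>0$, all sufficiently large $\alpha$ and all sufficiently small $\kappa\ge0$,*
$$\sup_\theta\Big|\sqrt{2\pi\alpha}\,\big[\tfrac12-\epsilon_N(\theta)\big]-[E(y)-\lambda y]\Big|\le\eta(1+\lambda)$$
*with probability tending to one as $N\to\infty$.*

*For each $\lambda\ge0$, the function $E(y)-\lambda y$ has a unique maximizer $\theta_*(\lambda)\in[0,\infty)$. This maximizer is continuous in $\lambda$, and vanishes if and only if $\lambda\le\lambda_p$. Moreover $|\hat\theta_N|\to\theta_*(\lambda)$ in probability, as $N\to\infty$ and then $\alpha\to\infty$ at fixed $\lambda$.*

*Proof.* The estimate follows from Lemma 3(b), equation (1) and the reduction in section 2.3. By Lemma 4(a), $E(y)-\lambda y$ is continuous and strictly concave on $[0,1]$, with infinite slope at $0$ and slope $\lambda_p-\lambda$ at $1$. The remaining claims follow. ∎

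### 3.2. The two phases at fixed stability

**Theorem 2.** *For every $\delta>0$ there are $\kappa_0,c>0$ such that the following hold for $0\le\kappa\le\kappa_0$ and every $\alpha>0$.*

(i) *If $\alpha\kappa^2\le\lambda_p^2-\delta$, then*
$$\epsilon_N(\theta)\ge\epsilon_0\Big[1+\frac{c\min(\theta^2,1)}{\sqrt{1+\alpha}}\Big]-o(1)$$
*uniformly in $\theta$, where $o(1)\to0$ in probability as $N\to\infty$. In particular, $\hat\theta_N\to0$ in probability whenever the load is above capacity.*

(ii) *If $\alpha\kappa^2\ge\lambda_p^2+\delta$, then with probability tending to one*
$$|\hat\theta_N|\ge c\qquad\text{and}\qquad\epsilon_N(\hat\theta_N)\le\epsilon_N(0)-c\kappa .$$

*Proof of (ii).* Let $y_1<1$ be the maximizer of $E(y)-\lambda_1y$, where $\lambda_1^2=\lambda_p^2+\delta$. There is $c'>0$ such that
$$[E(y_1)-\lambda y_1]-[E(y)-\lambda y]\ge c'(1+\lambda)$$
for all $\lambda\ge\lambda_1$ and all $y$ in a fixed neighbourhood of $1$. A small $\kappa_0$ forces $\alpha$ to be large. Both claims then follow from Theorem 1 with $\eta=c'/4$.

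*Proof of (i).* By section 2.3, it suffices to bound $\epsilon_-(\theta)=\liminf_N\mathbb E\epsilon_N(\theta)$ for $\theta>0$ and $\kappa$ of either sign.

*Large loads.* We claim that there are $\alpha_0,c>0$ such that
$$\epsilon_-(\theta)-\epsilon_0\ge c\min(\theta^2,1)/\sqrt\alpha$$
whenever $\alpha\ge\alpha_0$ and $\lambda^2\le\lambda_p^2-\delta$. If not, there are $\alpha_n\to\infty$, $\kappa_n\sqrt{\alpha_n}\to\lambda$ with $|\lambda|<\lambda_p$, and $\theta_n>0$, such that
$$\sqrt{2\pi\alpha_n}\,[\epsilon_-(\theta_n)-\epsilon_0]\le o(1)\min(\theta_n^2,1).\tag{12}$$
Since $E(y)-\lambda y$ has its unique maximum at $y=1$, Lemma 3(b) and (1) force $\theta_n\to0$.

By Lemma 2, choose $\beta_n\ge1$ and $m_n$ such that
$$r_{\alpha_n}(\beta_n)+\Big|U_{\beta_nm_n}(\kappa_n)+\frac{S(m_n)}{\alpha_n\beta_n}-(1-\epsilon_0)\Big|\le\frac{\theta_n^2}{\alpha_n}.$$
Lemma 3(b) at $\theta=0$ shows that the hypothesis of Proposition 5 holds. Use the same $m_n$ in (4) at threshold $\theta_n$. With (1), this gives
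$$\sqrt{2\pi\alpha_n}\,[\epsilon_0-\epsilon_-(\theta_n)]\le\frac{|\lambda|\theta_n^2}2+\frac{a_n(\kappa_n+\theta_n)+a_n(\kappa_n-\theta_n)}2-a_n(\kappa_n)+o(\theta_n^2).$$
By Proposition 5 the right side is $\frac12\theta_n^2[|\lambda|-\lambda_p+o(1)]$. This contradicts (12) and proves the claim. Since $\epsilon_0\le1$, the claim implies (i) for $\alpha\ge\alpha_0$.

*Bounded loads.* Let $\alpha\le\alpha_0$ and $|\kappa|\le1$. Constants may now depend on $\alpha_0$. Fix a large load $\alpha_1$ and let $\eta\in(0,1)$. Choose $\beta$ and $m$ such that, with $U=U_{\beta m}$,
$$r_\alpha(\beta)\le\eta,\qquad r_{\alpha_1}(\beta)\le\frac1{\alpha_1},\qquad\Big|U(\kappa)+\frac{S(m)}{\alpha\beta}-(1-\epsilon_0)\Big|\le\eta .$$
Then $S(m)/\beta\le2\alpha_0$. Applying (4) and (5) at load $\alpha_1$ and zero threshold gives
$$H\big(\kappa-\sqrt{2/(\pi\alpha_1)}\big)\le U(\kappa)+(2\alpha_0+1)/\alpha_1 .$$
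If $\alpha_1$ is large enough in terms of $\alpha_0$, it follows that $U(\kappa)-H(\kappa)\ge c_1>0$.

Put $\chi=\chi(0)$ and $\Psi=1-U(\kappa)$, so that $\Psi\ge\epsilon_0-\eta$. Lemma 1(b) first gives $\chi\ge c_2>0$, and then
$$\chi\Psi\ge\mathbb E\min\{\chi,\tfrac12(Z-\kappa)_-^2\}\ge c_3>0 .$$

Regard $e^{\chi U(b)}$ as a function of $H(b)$, and let $\varrho$ be its logarithmic derivative at $b=\kappa$. By Lemma 1(c),
$$e^{\chi[U(b)-U(\kappa)]}\le1+\varrho\,[H(b)-H(\kappa)]\qquad\text{for all }b .$$
Letting $b\to-\infty$ gives $\varrho\ge\chi\Psi\ge c_3$. Now multiply the inequalities for $b=\kappa\pm\theta$. With $d_\pm=|H(\kappa\pm\theta)-H(\kappa)|$, we obtain
$$\chi\,[U(\kappa+\theta)+U(\kappa-\theta)-2U(\kappa)]\le\varrho(d_--d_+)-\varrho^2d_+d_- .$$
Here $d_+d_-\ge c_4\min(\theta^2,1)$, while $|d_--d_+|\le|\kappa|\min(\theta^2,1)$ by (1).

For $|\kappa|\le c_5:=c_3c_4/2$, the right side is therefore at most $-c_5\varrho\min(\theta^2,1)$. Since $\varrho/\chi\ge\Psi$, equation (4) yields
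$$\epsilon_-(\theta)\ge\epsilon_0-2\eta+\tfrac12c_5(\epsilon_0-\eta)\min(\theta^2,1).$$
Letting $\eta\to0$ completes the proof. ∎

For small $\kappa$, every change between the two phases thus occurs at a load $(\lambda_p^2+o(1))/\kappa^2$. This is the sense in which we write $\alpha_p\sim\lambda_p^2/\kappa^2$.

### 3.3. The critical load and the critical exponent

**Theorem 3.** *For spherical weights $\lambda_p^2=2$, and as $\lambda\downarrow\sqrt2$*
$$\theta_*(\lambda)^2\sim A\log(\lambda^2/2),\qquad A=\frac1{1-2\sqrt2K}\approx2.05,$$
*where, with $v_0=3-2\sqrt2$,*
$$K=\frac{(1+v_0)^2}{16}+\frac1{16\sqrt2}\int_0^{v_0}\frac{(1+v)(1-6v+v^2)}{v^{3/4}(1-v)^{3/2}}\,dv\approx0.181 .$$
*For Ising weights, $1/(2\pi)\le\lambda_p^2\le(4\log2)/\pi$.*

The one-step value $\alpha_p\kappa^2\approx0.53$, found in [3] for Ising weights at $\kappa=0.1$, lies in this interval.

*Proof.* For Ising weights, the proof of Lemma 3 gives $\mathcal E(k_1)\le\mathcal E_B(k_1)+(\log2)/B$. Taking $m=1$ and optimizing over $B$ gives $E(1)\le\sqrt{\pi\log2}$. Lemma 4(a) then gives the stated bounds.

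For spherical weights, put $\tau=\theta^2$ and $k(t)=e^{-\tau/(1+t)}/\sqrt{1-t^2}$, and define
$$J(\tau,q)=\sqrt{qk(q)}+\int_q^1\sqrt{k'(t)}\,dt .$$
The function $tk'/k=\tau t/(1+t)^2+t^2/(1-t^2)$ is increasing. It equals $1$ at a unique point $q_\tau$, which minimizes $k(t)/t$. We have $q_0=1/\sqrt2$ and $0\le q_0-q_\tau=O(\tau)$.

The expression $J(\tau,q_\tau)$ has the form of the full RSB ground state energy of Chen and Sen [15, proposition 2]. Their regularity and concavity assumptions fail for our $k$, so we prove the bounds we need directly.

*Lower bound.* Given $m$, let $L(t)=B\int_t^1m$, and write $q=q_\tau$. Use $k(t)\ge tk(q)/q$ on $[0,q]$ and integrate by parts. For $q<T<1$ this gives
$$B\int_0^1mk\ge\frac{k(q)}q\int_0^qL+\int_q^TLk'.$$
The integrand of $S$ is non-negative, so
$$\frac{2S(m)}B\ge\int_0^T\frac{dt}L+\frac{\log(1-T)}B .$$
Add the two bounds and use $aL+1/L\ge2\sqrt a$. Letting $B\to\infty$ and then $T\uparrow1$ gives $E(y)\ge J(\tau,q_\tau)$.

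*Upper bound.* Let $L$ be concave and non-increasing, with $L(1)=0$ and $-L'(t)\asymp(1-t)^{-1/4}$ near $1$. Take $m=\min(1,-L'/B)$ in (6), which is allowed by rounding upwards. The integrand of $S(m)/B$ vanishes where $-L'\ge B$. Elsewhere it is $O((1-t)^{-3/4})$, uniformly in large $B$. Dominated convergence gives
$$E(y)\le\frac12\Big[L(0)k(0)+\int_0^1\Big(Lk'+\frac1L\Big)dt\Big].\tag{13}$$

Let $\psi_\tau=(k')^{-1/2}$. The right side of (13) equals $J(\tau,q_\tau)$ at $L^*(t)=\psi_\tau(\max(t,q_\tau))$. We approximate $L^*$ by a concave function. A direct calculation gives
$$\psi_0''(t)=\tfrac34(1-2t^2)\,t^{-5/2}(1-t^2)^{-5/4},$$
so $\psi_0$ is concave precisely on $[q_0,1]$.

The function $(1-t)^{-3/4}\psi_\tau(t)$ is smooth and positive on $[\frac12,1]\times[0,1]$. Hence, for small $\tau$, $\psi_\tau$ is decreasing on $[\frac12,1]$ and concave on $[q_0+C\tau,1]$. Extend it to the left of $q_0+C\tau$ by its tangent, and take the minimum with the constant $\psi_\tau(q_\tau)$. The resulting $L$ is admissible in (13). It differs from $L^*$ by $O(\tau^2)$ on an interval of length $O(\tau)$, and agrees with $L^*$ elsewhere. Thus $E(y)=J(\tau,q_\tau)+O(\tau^3)$.

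*Expansion.* The derivative $\partial_qJ=(\sqrt k-\sqrt{qk'})^2/(2\sqrt{qk})$ has a double zero at $q_\tau$. We may therefore replace $q_\tau$ by $q_0$ at a cost $O(\tau^3)$. The substitution $v=(1-t)/(1+t)$ gives
$$J(\tau,q_0)=e^{-\tau(1+v_0)/4}+\frac1{\sqrt2}\int_0^{v_0}e^{-\tau(1+v)/4}\,\frac{\sqrt{1-v+\tau v(1+v)}}{v^{3/4}(1+v)}\,dv .$$
At $\tau=0$, the $\tau$-derivative of the integrand is $-\frac d{dv}[v^{1/4}\sqrt{1-v}]$. Since $1-v_0=2\sqrt{v_0}$,
$$\partial_\tau J(0,q_0)=-\frac{1+v_0}4-\sqrt{v_0}=-\frac1{\sqrt2}.$$
As $dy/d\tau=-\frac12$ at $\tau=0$, this proves $\lambda_p=\sqrt2$.

A second differentiation gives $\partial_\tau^2J(0,q_0)=K$. The integrand defining $K$ is at most $v^{-3/4}$, so $K<0.21<1/(2\sqrt2)$. Altogether
$$E(y)-\lambda y=E(1)-\lambda+\frac{\lambda-\sqrt2}2\,\tau-\Big(\frac\lambda8-\frac K2\Big)\tau^2+O(\tau^3).$$
By Theorem 1 the maximizer $\tau_*=\theta_*^2$ tends to zero as $\lambda\downarrow\sqrt2$. Comparison with $\tau=0$ shows that $\tau_*=O(\lambda-\sqrt2)$. Rescaling by $\lambda-\sqrt2$ then gives
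$$\tau_*\sim\frac{\sqrt2\,(\lambda-\sqrt2)}{1-2\sqrt2K}\sim A\log(\lambda^2/2).\qquad∎$$

## 4. Summary and conclusions

For Gaussian inputs and small stability, we have proved that the symmetry $\theta\to-\theta$ of the perceptron is intact below, and broken above, a load asymptotic to $\lambda_p^2/\kappa^2$. No assumption on the pattern of RSB is made. For spherical weights the critical load is asymptotic to $2/\kappa^2$. The power $\kappa^{-3}$ and the logarithmic factor in equations (44) and (45) of [3] are therefore artefacts of the RS and one-step approximations. For Ising weights, the power $\kappa^{-2}$ observed numerically in [3] is exact.

Several questions remain open:

- Continuity of the threshold and the spherical exponent $\frac12$ are proved in the scaling limit. At fixed $\kappa$ we have not shown that the critical window, of relative width $o(1)$, contains only one transition.
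- The Ising constant is given by the variational problem (6), but we have not evaluated it or determined the Ising exponent.
- We have not treated large stabilities, biased outputs, or spherical weights with binary inputs. The last case cannot follow the Gaussian theory at large load: for $0<\kappa\le1$, a weight vector supported on one coordinate already has error rate $\frac12$ at zero threshold.

## Appendix. Proof of Proposition B

We claim no novelty for this bound. Formulas for random activations are reported in [9, section 1.2]. The proof below is Mourrat's contact-point argument [16], as adapted to perceptrons in [7, 8].

We write $V_f$ also as a function of the quantile $q$ of $m$, extended to all quantiles by $L^1$ continuity. We use three known facts, the last two for $f\in C_c^\infty$.

(F1) Suppose the weights of a finite Ruelle cascade are reweighted by a function of independent marks along each path. Then the law of the level of the common ancestor of two samples is unchanged. Given the root data, the logarithm of the normalization has bounded variance, and its mean is given by the Parisi recursion [8, section 2].

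(F2) Suppose the overlap arrays of random measures on unit vectors converge, and the limit satisfies the Ghirlanda–Guerra identities. Then the limiting overlap $R$ is non-negative, and $\mathbb E\log\langle e^{f(g\cdot w)}\rangle\to V_f(q_R)$. Here $g$ is a fresh standard Gaussian vector and $q_R$ is the quantile function of $R$. This is a consequence of ultrametricity; see [17, chapter 2] and [8, sections 2 and 3].

(F3) If $\int_s^1q\ge\int_s^1q'$ for all $s$, then $V_f(q)\le V_f(q')$ [7, section 3].

At most $\|G\|^2/M^2$ fields lie outside $[-M,M]$, so by approximation we may take $f_\pm\in C_c^\infty$. Put $V=\frac12(V_{f_+}+V_{f_-})$. Let $q$ take the value $q_i$ on $(s_i,s_{i+1})$, where $0=s_0<\dots<s_{n+1}=1$. We may assume $S(m)<\infty$. We may also assume $q_n>0$, since for $m=1$ the bound is Jensen's inequality.

*The enriched model.* Let $(v_a)$ be the cascade with parameters $s_1,\dots,s_n$. Take $0\le h_0\le\dots\le h_n$, viewed as a step function on the same partition. Let $z_a$ be a centred Gaussian field with covariance $h_{a\wedge a'}$, where $a\wedge a'$ is the level of the common ancestor. The one-spin free energy of section 2.1 is
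$$\ell(h)=\mathbb E\log\sum_av_a\cosh z_a-h_n/2 .$$

Let $Y_a\in\mathbb R^N$ consist of independent copies of $z_a$. Let $X_j$, $j\le N$, be independent centred Gaussian fields with covariances $(w\cdot w')^j$. Put $e_j=2^{-j}N^{3/8}$ and take $x_j\in[e_j,3e_j]$. With a Poisson$(tN)$ number of patterns, define
$$F_N(t,h,x)=\frac1N\mathbb E\log\sum_av_a\int\exp\Big[\sum_\mu f_{\zeta^\mu}(g^\mu\cdot w)+\sqrt N\,Y_a\cdot w+\sum_jx_jX_j(w)\Big]dw-\frac{h_n}2 .$$
The fields $X_j$ and the Poisson fluctuation change $F_N$ by $o(1)$. For bounded $h$, the logarithm has variance $O(N)$, by (F1), Gaussian concentration and bounded differences.

*The initial bound.* Locally uniformly in $h$,
$$F_N(0,h,x)+\tfrac12\int hq\le S(m)+o(1).\tag{14}$$
For Ising weights this is the definition of $S$, since $F_N(0,h,0)=\ell(h)$.

For spherical weights, let $D_i=\int_{q_i}^1m$, and set $b_0=1/D_0$ and $b_i=b_{i-1}+s_i(h_i-h_{i-1})$. The spherical average of an exponential increases with the radius. Comparison with a Gaussian vector of covariance $b_n^{-1}I$ therefore gives
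$$\log\int e^{\sqrt NY\cdot w}dw\le\frac{|Y|^2}{2b_n}+\frac N2(b_n-1-\log b_n)+o(N).$$
Run the Parisi recursion on this quadratic function, and use $1-\int_{s_i}^1q=D_i+s_iq_i$. Up to $o(1)$, twice the left side of (14) is then at most
$$b_n-1-\log b_n+\sum_{i=1}^n\Big[\frac1{s_i}\log\frac{b_i}{b_{i-1}}-(b_i-b_{i-1})\Big(\frac{D_i}{s_i}+q_i\Big)\Big].$$
As a function of $b_1,\dots,b_n$, this is a constant plus $\sum_{i\ge1}(s_i^{-1}-s_{i+1}^{-1})(\log b_i-D_ib_i)$. Its maximum is at $b_i=1/D_i$, where it equals
$$\frac{q_0}{D_0}+\sum_{i=1}^n\frac1{s_i}\log\frac{D_{i-1}}{D_i}+\log(1-q_n)=2S(m).$$
This proves (14).

*The contact point.* Fix $\eta\in(0,1)$ and put $q'=(1-\eta)q$. Maximize
$$F_N(t,h,x)-t[V(q')+\eta]+\frac12\int hq'-\frac6N\sum_j(x_j-2e_j)^2\tag{15}$$
over $t\in[0,\alpha]$, $h_n\le M$ and $x$. By (14), this expression is at most $C-\frac\eta2\int hq+o(1)$. For a large fixed $M$, the maximizer therefore has $h_n<M$. Suppose that it has $t>0$ along a subsequence.

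Write $R=w\cdot w'$. Gaussian integration by parts gives
$$\partial_{x_j}(NF_N)=x_j(1-\mathbb E\langle R^j\rangle)\in[0,6e_j].$$
Hence $|x_j-2e_j|\le e_j/2$ at the maximizer. By maximality, the convex function $x_j\mapsto NF_N$ exceeds its tangent there by at most $6d^2$ at distance $d\le e_j/2$.

This bounds the mean thermal variance of $X_j$ by $12$. With convexity and the variance bound above, it also gives
$$\mathbb E|\langle X_j\rangle-\mathbb E\langle X_j\rangle|\le6d+C\sqrt N/d .$$
Taking $d=N^{1/4}$, we obtain $\mathbb E\langle|X_j-\mathbb E\langle X_j\rangle|\rangle=o(x_j)$ for each fixed $j$. Integration by parts then yields the Ghirlanda–Guerra identities for every subsequential limit [17, section 3.2].

The $t$-derivative of (15) is non-negative at the maximizer, and $\partial_tF_N=\mathbb E\log\langle e^{f_\zeta(g\cdot w)}\rangle$. By (F2),
$$V(q_R)\ge V(q')+\eta.\tag{16}$$

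Raising $h_i,\dots,h_n$ by a common amount cannot increase (15). This gives
$$\int_{s_i}^1q'\le\mathbb E\langle R\,1\{a\wedge a'\ge i\}\rangle .$$
By (F1), the event on the right has probability $1-s_i$. In the limit, the right side is therefore at most $\int_{s_i}^1q_R$. The function $s\mapsto\int_s^1q_R$ is concave, while $s\mapsto\int_s^1q'$ is affine between consecutive $s_i$. Thus $\int_s^1q'\le\int_s^1q_R$ for all $s$, and (F3) contradicts (16).

For large $N$ the maximum of (15) is consequently attained at $t=0$. By (14) it is at most $S(m)+o(1)$. Evaluating (15) at $t=\alpha$, $h=0$, $x_j=2e_j$, and then letting $\eta\to0$, proves the proposition. ∎
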